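# Scaled Descent for M-convex Functions Can Take Superexponentially Many Steps

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The scaling algorithm of Moriguchi, Murota and Shioura runs in polynomial time on M-convex functions that are closed under scaling. We show that without this assumption, descent with a scaled step length has no bound of the form $2^{\mathrm O(n)}$, where $n$ is the number of variables. For every fixed step length $\alpha\ge3$ we construct an M-convex function, with a domain of $\ell_\infty$-diameter $16n$, on which descent from a given point takes at least $(\log n)^{(1-\mathrm o(1))n}$ steps under every pivoting rule. The construction stores a counter in points that admit no feasible exchange of length $\alpha$. For strongly base orderable M-convex sets, which include those given by network flows, we show that the maximum number of such points in a coset of $\alpha\mathbf Z^n$ is $(\log n)^{(1+\mathrm o(1))n}$ for every fixed $\alpha\ge2$.

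***key words:*** *M-convex function, scaling algorithm, local search, lower bound.*

## 1. Introduction

Scaling speeds up a descent method by taking long steps first and short steps later. Its analysis needs two facts. A point that no long step improves must be close to a minimizer, and such a point must be reached quickly. For M-convex functions the first fact always holds. This paper is about the second.

Let $V$ be a set of $n$ elements. We write $\chi_S$ for the characteristic vector of a set or multiset $S$, and put $x(S)=\sum_{v\in S}x(v)$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is *M-convex* [9] if it has the following property.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ such that
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

The domain of such a function is an *M-convex set*. All domains below are bounded, and $L$ denotes the $\ell_\infty$-diameter of $\operatorname{dom}f$.

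An *$\alpha$-exchange* replaces $x$ by $x-\alpha\chi_u+\alpha\chi_v$ with $u\ne v$. A point of $\operatorname{dom}f$ that no $\alpha$-exchange improves is an *$\alpha$-local minimum*. Moriguchi, Murota and Shioura [7] proved that every $\alpha$-local minimum is within $\ell_\infty$-distance $(n-1)(\alpha-1)$ of a minimizer. From this they obtained an $\mathrm O(n^3\log(L/n))$ algorithm for functions *closed under scaling*, that is, those for which every scaled function $x\mapsto f(\alpha x+b)$ satisfies (M-EXC).

Scaling does not preserve M-convexity in general [10]. The polynomial algorithms of Shioura [13], [14] and Tamura [15] for general M-convex functions avoid running descent on the scaled function to a local minimum. Steepest descent with long steps is studied in [11], and scaling of integrally convex functions in [8]. Plain scaled descent is still correct for every M-convex function [9, §10.1.2], but counting points gives only a bound of $(\mathrm O(n))^n$ steps per phase. We know of no better upper bound and of no published superpolynomial lower bound.

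A lower bound of $2^{\Omega(n)}$ follows routinely from the hard instances for matroid parity of Lovász [6] and Jensen and Korte [4], as we explain in Section 2. Those instances have two values per scaled variable, so they cannot give more than $2^n$. Our aim is to show that scaled descent can be slower than any exponential. Put
$$\Lambda(n)=\left(\frac{\log n}{21\log\log n}\right)^{n}=(\log n)^{(1-\mathrm o(1))n},$$
where $\log$ has base 2. The main result, Theorem 4.1, gives for each fixed $\alpha\ge3$ a descent sequence of at least $\Lambda(n)$ steps in which every step is the only improving $\alpha$-exchange.

The difficulty is that variables with many values tend to admit long exchanges with each other, and these create shortcuts. Call a point of an M-convex set $B$ *$\alpha$-isolated* if every $\alpha$-exchange takes it out of $B$. Such a point is an $\alpha$-local minimum of every function with domain $B$. Section 3 finds $\Lambda(n)$ isolated points in one coset of $\alpha\mathbf Z^V$, and proves an upper bound of $(\mathrm O(\log n))^n$ for strongly base orderable sets. Section 4 adds $\mathrm o(n)$ control variables that force descent to use isolated points as a counter.

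We use two standard facts [9, Chapters 4 and 6].

- An M-convex set contains every integer point of its convex hull.
- For functions with bounded domains, M-convexity is preserved by the convolution $x\mapsto\min\{f_1(x_1)+f_2(x_2)\mid x_1+x_2=x\}$. It is also preserved by fixing a variable, provided the domain stays nonempty.

## 2. Examples of M-convex Functions under Scaling

The first example adapts the idea of [4], [6].

**Example 2.1** (Arbitrary values at corners)**:** Let $k\ge2$, let $0<q<|U|$ be an integer, and put
$$Q=\{x\in\{0,\dots,k\}^U\mid x(U)=kq\}.$$
The points of $Q\cap\{0,k\}^U$ are called *corners*. Let $\Psi$ be $+\infty$ outside $Q$ and zero at the non-corner points of $Q$. At the corners let it take arbitrary values in $[0,+\infty]$. Then $\Psi$ is M-convex.

To see this, take $x,y,u$ as in (M-EXC). For $v$ with $x(v)<y(v)$, put $x_v=x-\chi_u+\chi_v$ and $y_v=y+\chi_u-\chi_v$. Both lie in $Q$. If neither is a corner, the required inequality holds.

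Suppose that $x_v$ is a corner. Then $x(u)=1$, $y(u)=0$, $x(v)=k-1$ and $y(v)=k$. If $v$ is the only element with $x(v)<y(v)$, then $(x_v,y_v)=(y,x)$ and equality holds. Otherwise take another such element $v'$. Since $x_{v'}(v)=k-1$ and $y_{v'}(u)=1$, neither $x_{v'}$ nor $y_{v'}$ is a corner. The case where $y_v$ is a corner is symmetric.

Taking $k=\alpha$ and pairing the variables, we obtain every nonnegative function on the cube $\{0,1\}^{\lfloor n/2\rfloor}$ as a scaled M-convex function. Long induced paths in the cube [1] then give descent sequences of length $2^{\Omega(n)}$. Likewise, the query lower bound for local search on the cube [2] carries over to finding an $\alpha$-local minimum in a prescribed coset.

**Example 2.2** (Flows in a bipartite graph)**:** Let $G$ be a bipartite graph with sides $D,R$, edge set $E$ and edge weights $w$. For $\varphi\subseteq E$ put
$$\partial\varphi=\sum_{vr\in\varphi}(\chi_v-\chi_r)\qquad(v\in D,\ r\in R),$$
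and define $F(y)=\min\{w(\varphi)\mid\partial\varphi=y\}$. This is a convolution of one M-convex function per edge, so it is M-convex.

Let $G_\varphi$ be the orientation in which $vr$ points from $v$ to $r$ if $vr\in\varphi$, and from $r$ to $v$ otherwise. Changing the membership in $\varphi$ of an arc $(a,b)$ changes $\partial\varphi$ by $\chi_b-\chi_a$. Flow decomposition therefore gives the following.

**(P)** If $\partial\varphi'=\partial\varphi+e$, then $\varphi\triangle\varphi'$ splits into arc-disjoint directed cycles and paths of $G_\varphi$. Exactly $|e(a)|$ paths start at each $a$ with $e(a)<0$, exactly $e(b)$ paths end at each $b$ with $e(b)>0$, and there are no other paths.

We apply Example 2.2 to a graph of large girth, obtained by the deletion method of Erdős [3].

**Lemma 2.3:** Fix $\alpha\ge2$. Let $N$ be large and put $\ell=\lfloor\log N/(20\log\log N)\rfloor$. There is a bipartite graph with $|D|=N$ and $|R|\le N/(\log N)^2$, and a partition of $R$ into layers $R_0,\dots,R_{\ell+1}$, such that

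(i) every $v\in D$ has exactly $\alpha$ neighbors in each layer;

(ii) there is no cycle of length at most $4\ell+6$.

*Proof.* Let each layer consist of $\alpha$ classes of size $m=\lceil N/(\log N)^3\rceil$. For large $N$ we have $2\alpha(\ell+2)\le\log N$, which gives the bound on $|R|$. Take $2N$ vertices and join each to one uniformly random vertex of every class, independently. The expected number of cycles of length $2k$ is at most
$$(2N)^k\,(\alpha(\ell+2)m)^k\,m^{-2k}\le(\log N)^{4k}.$$
The sum over $k\le2\ell+3$ is at most $2N^{2/5}(\log N)^{12}<N$. Hence, for some outcome, all these cycles can be destroyed by deleting $N$ of the $2N$ vertices. □

We use this graph for the rest of the paper. Write $D=\{1,\dots,N\}$ and give every edge at $v\in D$ the weight $(\ell+1)^{v-1}$. Let $S(v,j)$ be the set of neighbors of $v$ in $R_j$, and fix an element $r(v,j)$ of it.

For $d\in\{0,\dots,\ell\}^D$, let $\varphi_d$ consist of the edges from each $v$ to $S(v,0),\dots,S(v,d(v))$, and put $y_d=\partial\varphi_d$. We regard $d$ as a number with $N$ digits in base $\ell+1$.

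**Lemma 2.4:** The following hold for every $d$.

(i) $F(y_d)=w(\varphi_d)$, and $y_d$ is $\alpha$-isolated in $\operatorname{dom}F$. If $\alpha\ge3$, every point of $\operatorname{dom}F$ of the form $y_d-\chi_r+\chi_{r'}$ is also $\alpha$-isolated.

(ii) For $0\le j\le\ell$, the point $y_d-\chi_{r(v,j+1)}+\chi_{r(v,j)}$ lies in $\operatorname{dom}F$ if and only if $j=d(v)$. In that case its value is $F(y_d)$.

(iii) Let $\alpha\ge3$. If $y_d\pm(\alpha\chi_z-\chi_{S(v,j)})\in\operatorname{dom}F$ for either sign, then $z=v$.

*Proof.* Give the vertices of $R_j$ height $j$, and give $v\in D$ height $d(v)+1/2$. Every arc of $G_{\varphi_d}$ goes down by at least $1/2$. So this digraph is acyclic, and its directed paths have at most $2\ell+2$ arcs.

(i) By (P) and acyclicity, $\varphi_d$ is the only edge set with boundary $y_d$. By Lemma 2.3(ii), no two arc-disjoint directed paths have the same ends. A feasible $\alpha$-exchange would give, by (P), $\alpha$ such paths in the first case and at least $\alpha-1$ in the second.

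(ii) The point is feasible exactly when there is a directed path from $r(v,j+1)$ to $r(v,j)$. Such a path has two arcs, and its middle vertex is $v$ because there is no 4-cycle. It exists exactly when $d(v)=j$. It adds one edge at $v$ and removes another, so the weight is unchanged.

(iii) Take distinct $r,r'\in S(v,j)\setminus\{z\}$. By (P), they are joined to $z$ by two arc-disjoint directed paths. These form an undirected trail from $r$ to $r'$ through $z$. The trail and the edges $vr,vr'$ together have at most $4\ell+6$ edges, so they form a forest. The trail must therefore be $r,v,r'$, and $z=v$. □

Given a large $n$, we always choose $N=\lfloor n-n/\sqrt{\log n}\rfloor$. Both $(\ell+1)^{n-N}$ and $\alpha^{|R|}$ are $2^{\mathrm o(n)}$. Hence, for fixed $\alpha$ and large $n$,
$$(\ell+1)^N\alpha^{-|R|}\ge\Lambda(n).\tag{1}$$

## 3. Theorems on the Number of Isolated Points

As for matroids [12], call an M-convex set $B$ *strongly base orderable* if, for all $x,y\in B$, we can write
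$$y-x=\sum_{i=1}^{k}(\chi_{v_i}-\chi_{u_i}),\qquad k=\tfrac12\|y-x\|_1,\tag{2}$$
so that $x$ plus any subset of the terms lies in $B$. By flow decomposition, this holds for the set of boundaries of integer flows in a capacitated network with terminal set $V$. The network may have any number of further nodes at which flow is conserved. In particular, $\operatorname{dom}F$ is strongly base orderable.

**Theorem 3.1:** Fix $\alpha\ge2$. For all large $n$, there is a strongly base orderable M-convex set in $\mathbf Z^n$ with at least $\Lambda(n)$ $\alpha$-isolated points in one coset of $\alpha\mathbf Z^n$.

*Proof.* Add isolated vertices to $G$ until it has $n$ vertices. The $(\ell+1)^N$ points $y_d$ are distinct and $\alpha$-isolated in $\operatorname{dom}F$. Their coordinates outside $R$ are multiples of $\alpha$, so they lie in at most $\alpha^{|R|}$ cosets. Now apply (1). □

The next theorem shows that the base of $\Lambda(n)$ is optimal for this class, up to a factor $\mathrm O(\log\log n)$.

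**Theorem 3.2:** Let $B\subseteq\mathbf Z^V$ be a bounded, strongly base orderable M-convex set, and let $\alpha\ge2$. Every coset of $\alpha\mathbf Z^V$ contains at most $(71(1+2\ln n))^n$ $\alpha$-isolated points of $B$.

*Proof.* We attach to each isolated point a vector in $[0,\ln n]^V$ that nearly determines it.

**Claim 1:** Let $c\ge0$ be capacities on the complete digraph on $V$. Suppose that for all $u\neq v$ there is a $u$–$v$ cut of capacity at most $\alpha$. Then some $\lambda\in[0,\ln n]^V$ satisfies
$$\sum_{u,v}c(u,v)\,\bigl(1+\lambda(v)-\lambda(u)\bigr)\le3\alpha n.\tag{3}$$

[Proof of Claim 1] Write $c=c_0+c_1$, where $c_0\ge0$ is a circulation and $c_1\ge0$ has acyclic support. At most $n-1$ of the given cuts suffice to separate all unordered pairs of vertices. Each is crossed by $c_0$-weight at most $\alpha$ in each direction. So $c_0$ has total weight at most $2\alpha n$, and its contribution to (3) is at most $2\alpha n$ for every $\lambda$.

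Let $Z(u,v)$ be the sum, over the directed paths from $u$ to $v$, of the product of $c_1/\alpha$ along the path. Thus $Z(u,u)=1$. For $u\ne v$, every such path uses an arc of a $u$–$v$ cut $K$ of capacity at most $\alpha$. Hence
$$Z(u,v)\le\sum_{(a,b)\in K}Z(u,a)\,\frac{c_1(a,b)}{\alpha}\,Z(b,v).$$
Induction on the distance from $u$ to $v$ in a topological order gives $Z(u,v)\le1$.

Put $\rho(u)=\sum_vZ(u,v)\in[1,n]$ and $\lambda=\ln\rho$. Since $\rho(u)=1+\sum_vc_1(u,v)\rho(v)/\alpha$, we have
$$\alpha\ge\sum_vc_1(u,v)\,e^{\lambda(v)-\lambda(u)}\ge\sum_vc_1(u,v)\bigl(1+\lambda(v)-\lambda(u)\bigr).$$
Summing over $u$ bounds the contribution of $c_1$ by $\alpha n$. [End of Proof for Claim 1]

**Claim 2:** For each $\alpha$-isolated $x\in B$ there is $\lambda_x\in[0,\ln n]^V$ such that
$$\tfrac12\|y-x\|_1+\langle\lambda_x,y-x\rangle\le3\alpha n\qquad(y\in B).\tag{4}$$

[Proof of Claim 2] Fix a decomposition (2) for each $y\in B$, and let $y$ be random with an arbitrary distribution. Let $c(u,v)$ be the expected number of terms equal to $\chi_v-\chi_u$.

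Given $0\le\psi\le c$, keep each such term with probability $\psi(u,v)/c(u,v)$. Adding the kept terms to $x$ gives a point of $B$. Taking expectations,
$$x+\sum_{u,v}\psi(u,v)(\chi_v-\chi_u)\in\operatorname{conv}B.$$
A flow of value $\alpha$ from $u$ to $v$ under $c$ would thus put $x-\alpha\chi_u+\alpha\chi_v$ in $\operatorname{conv}B$, and hence in $B$. As $x$ is isolated, the max-flow min-cut theorem shows that Claim 1 applies.

Inequality (3) says that (4) holds in expectation, for some $\lambda$ depending on the distribution. The minimax theorem gives one $\lambda_x$ that works for all $y$. [End of Proof for Claim 2]

Let $x,y$ be isolated points with $\|\lambda_x-\lambda_y\|_\infty\le1/2$. Adding (4) to the same inequality with $x$ and $y$ interchanged gives
$$\|x-y\|_1\le6\alpha n+\tfrac12\|x-y\|_1,$$
so $\|x-y\|_1\le12\alpha n$. The cube $[0,\ln n]^V$ is covered by at most $(1+2\ln n)^n$ cubes of side $1/2$. The number of integer vectors of $\ell_1$-norm at most $12n$ is at most $2^n\binom{13n}{n}\le(26e)^n<71^n$. The theorem follows. □

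## 4. Descent Algorithms for a Scaled Function

### 4.1 The Algorithm and the Lower Bound

We consider the following form of the algorithm of [7].

**Algorithm SCALING_DESCENT**

S0: Take a given $x\in\operatorname{dom}f$ and put $\alpha:=2^{\lceil\log(L/4n)\rceil}$.

S1: Apply improving $\alpha$-exchanges, chosen by any rule, until $x$ is an $\alpha$-local minimum.

S2: If $\alpha=1$, stop. Otherwise restrict $f$ to the box of radius $(n-1)(\alpha-1)$ around $x$, halve $\alpha$, and go to S1.

In [7] the inner routine also discards part of the domain after each exchange. The justification for this uses M-convexity of the scaled function, so it is omitted when $f$ is general, as in [9, §10.1.2].

**Theorem 4.1:** Fix $\alpha\ge3$. For all large $n$, there are an M-convex function $f$ in $n$ variables with $L=16n$, and points $x_0,\dots,x_K\in\operatorname{dom}f$ with $K\ge\Lambda(n)$, such that

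(i) for $i<K$, exactly one $\alpha$-exchange improves $x_i$, and it leads to $x_{i+1}$;

(ii) $x_K$ is an $\alpha$-local minimum.

When $L=16n$, the first phase has $\alpha=4$. This gives the following.

**Corollary 4.2:** For all large $n$, there are an M-convex function in $n$ variables with $L=16n$ and an initial point on which SCALING_DESCENT makes at least $\Lambda(n)$ exchanges, whatever rule is used in S1.

The rest of this section proves Theorem 4.1. We describe a counter that runs by $\alpha$-exchanges, encode its control state in $\mathrm o(n)$ variables, and then construct $f$.

### 4.2 A Counter

Add an isolated vertex $o$ to $G$, and regard $F$ as a function on $\mathbf Z^M$, where $M=D\cup R\cup\{o\}$. The elements of $R\cup\{o\}$ are called *ports*. Put $T=2\alpha|R|$.

We introduce further variables called *bits*. A bit is *on* at value $\alpha$ and *off* at value 0. The bits are as follows.

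- Each $r\in R$ has $\alpha+1$ ordered bits called *holders*, and $o$ has $T$ holders.
- Each port has $\alpha$ bits called *gates*.
- There is one bit called the *flag*.

A *pattern* $A$ is a set of these bits, viewed as the ones that are on. We require that it contain exactly $T$ holders and gates in total. If the flag is off, exactly $\alpha$ of these must be gates.

Define $t_A\in\mathbf Z^M$ to be zero on $D$. At a port $r$, let $t_A(r)$ be the number of holders of $r$ in $A$, plus the number of gates of $r$ in $A$ if the flag is on. A *configuration* is a pair $(A,y)$ with $y\in\alpha\mathbf Z^M$. Its *content* is $y+t_A$, and its *cost* is $F(y+t_A)$. Thus the bits store the residues of the content modulo $\alpha$.

Each $d$ has a *rest configuration* with content $y_d$. For $r\in R$, choose $t(r)\in\{1,\dots,\alpha\}$ congruent to $y_d(r)$ modulo $\alpha$, and put $t(o)=T-t(R)$. Let $A$ consist of the flag and the first $t(r)$ holders of each port $r$, and put $y=y_d-t_A$. Since $\alpha$ divides $T$ and $y_d(R)$, we have $y\in\alpha\mathbf Z^M$.

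A *bundle* is a pair $(z,S)$ of one of two kinds. Either it is $(v,S(v,j))$, or $z$ is a port and $S$ consists of $\alpha$ copies of $z$. We name a bundle of the second kind by its port. The next procedure starts with the flag on and all gates off, and is used with $S$ and $S'$ disjoint. All choices in it follow fixed orders.

**Procedure TRANSFER** from $(z,S)$ to $(z',S')$

T1: For each $r\in S$, replace the last holder of $r$ that is on by a gate of $r$.

T2: Turn the flag off and increase $y(z)$ by $\alpha$.

T3: Replace the $\alpha$ gates, one at a time, by gates of the ports in $S'$, counted with multiplicity.

T4: Turn the flag on and decrease $y(z')$ by $\alpha$.

T5: Replace each gate that is on by the first free holder of its port.

Every single step is an $\alpha$-exchange. The content changes only in T2, by $\alpha\chi_z-\chi_S$, and in T4, by $-(\alpha\chi_{z'}-\chi_{S'})$. For the bundle of a port this change is zero.

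We use three instructions. Each leads from a rest configuration to a rest configuration.

- **RAISE$(v,j)$** changes $d(v)$ from $j-1$ to $j$. Transfer from $(v,S(v,j))$ to $o$. Then transfer from $o$ to each $r\in R$ with $t_A(r)=0$.
- **LOWER$(v,j)$** changes $d(v)$ from $j$ to $j-1$. Transfer from $o$ to $(v,S(v,j))$. Then transfer to $o$ from each $r\in R$ with $t_A(r)=\alpha+1$.
- **READ$(v)$** returns $j=d(v)$ in two steps. Replace the last holder of $r(v,j+1)$ that is on by the first free holder of $r(v,j)$. Then undo this replacement.

Between transfers, $o$ has at least $T-(\alpha+1)|R|\ge\alpha$ holders on, so all these steps are possible.

**Algorithm COUNT**

S0: Start at the rest configuration of $d\equiv\ell$, and put $v:=1$.

S1: Put $j:=\mathrm{READ}(v)$. If $j>0$, go to S2. Otherwise stop if $v=N$, and repeat S1 with $v:=v+1$ if $v<N$.

S2: Execute $\mathrm{LOWER}(v,j)$.

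S3: While $v>1$, put $v:=v-1$ and execute $\mathrm{RAISE}(v,1),\dots,\mathrm{RAISE}(v,\ell)$. Then go to S1.

This counts down through all $(\ell+1)^N$ values of $d$, so it makes at least that many exchanges.

### 4.3 Encoding the Control

The *state* at a moment of the run records the current instruction with its arguments, the pattern at the start of that instruction, and the number of steps it has made. After the first step of READ it also records $j$. The end of an instruction counts as the start of the next, and there is one final state.

Let $H$ be the digraph of the states and transitions that occur in the run. It has the following properties.

**(H1)** A state $s$ determines the current pattern $A(s)$, and the ends of an arc have different patterns. Only the initial state of a READ can have several successors, and these have distinct patterns.

**(H2)** For large $N$, there are at most $N^2\alpha^{|R|}$ states, and each has total degree at most $2\ell+2$.

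Indeed, an instruction has at most $\ell+1$ predecessors and $\ell+1$ successors in COUNT. Each instruction shifts the residues of $t_A$ on $R$ by a fixed vector, so its final pattern determines its initial pattern.

**(H3)** Each arc $e$ changes the cost by an amount $\gamma(e)$ that depends only on $e$. Every directed cycle has negative total $\gamma$.

The first assertion follows from Lemma 2.4(i),(ii). A cycle consists of complete passes from $\mathrm{READ}(1)$ back to $\mathrm{READ}(1)$. A pass that lowers digit $v$ has total
$$-\alpha(\ell+1)^{v-1}+\alpha\ell\sum_{u<v}(\ell+1)^{u-1}=-\alpha.$$

We now record the state in further bits, without creating unintended adjacencies. Rewriting one register while another remembers the transition is a familiar device in local search reductions [5].

**Lemma 4.3:** Let $k$ be odd. A loopless digraph with at most $2^{k-1}$ vertices and maximum degree $\Delta$ has a subdivision whose underlying graph is an induced subgraph of a cube of dimension $\mathrm O(\Delta k)$. Every arc is subdivided at least once.

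*Proof.* Name the vertices by distinct words of length $k$ and even weight. Color the arcs with $2\Delta$ colors so that arcs with a common end have different colors. A point of the cube consists of two registers of length $k$ and one *clock* per color. Each clock runs through an induced cycle of length $3k+1$, starting at zero. The words $1^i0^{m-i}$ and $0^i1^{m-i}$ with $m=(3k+1)/2$ form such a cycle.

Represent a vertex $s$ by the registers $(s,0)$ with all clocks at zero. For an arc $(s,s')$, take the clock of its color once around. At the $i$th nonzero clock position, perform the $i$th of the $3k$ single-letter assignments in
$$(s,0)\to(s,s')\to(s',s')\to(s',0).$$
An assignment that changes nothing contributes no edge.

Two of the resulting points can be equal or adjacent only if their clock positions are equal or consecutive on one cycle. Consider distinct arcs of one color. At a nonzero position $i$, the register not being rewritten holds different names for the two arcs, and names differ in at least two letters. At position $i+1$ that register has changed in at most one letter. So interior points of different paths are at distance at least two.

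A single path has no chord, because consecutive assignments concern different letters. At positions $1$ and $3k$ the first register names the tail and the head, respectively. Hence an original vertex is adjacent only to its neighbors on the paths. □

Apply the lemma to $H$. By (H2), the cube has dimension
$$\kappa=\mathrm O\bigl(\ell(|R|+\log N)\bigr)=\mathrm O(N/\log N).$$
Add $\kappa$ pairs of *tag bits*. A word $\tau\in\{0,1\}^\kappa$ is represented by turning on one bit of each pair. Let $C$ be the set of all bits, and regard $(A,\tau)$ as a subset of $C$.

For an arc $e=(s,s')$ with cube path $\tau_0,\dots,\tau_p$, form the directed path
$$(A(s),\tau_0)\to(A(s'),\tau_0)\to(A(s'),\tau_1)\to\cdots\to(A(s'),\tau_p).\tag{5}$$
Give its first arc the value $\gamma(e)$ and its other arcs the value $\gamma=0$. By (H1), these paths form a subdivision $H^*$ of $H$.

There is a function $\Phi\ge0$ on the vertices of $H^*$ such that
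$$\Phi(X')+\gamma(X,X')<\Phi(X)\qquad\text{for every arc }(X,X').\tag{6}$$
To obtain it, use (H3) to choose $\varepsilon>0$ so that all cycles are still negative for $\gamma+\varepsilon$. Then let $\Phi(X)$ be the largest $(\gamma+\varepsilon)$-weight of a possibly empty walk starting at $X$.

### 4.4 Proof of Theorem 4.1

Let $*$ be a new element. Apply Example 2.1 with
$$U=C\cup\{*\},\qquad k=\alpha-1,\qquad q=T+\kappa+1.$$
To a vertex $X$ of $H^*$ associate the corner $k\chi_X$ if the flag is on, and the corner $k\chi_{X\cup\{*\}}$ if it is off. Give this corner the value $\Phi(X)$, and give all other corners the value $+\infty$. This defines an M-convex function $\Psi$.

On $M\cup C\cup\{*\}$, form the convolution of $F$, $\Psi$, and one indicator function for each bit $c$. Each summand has its unused coordinates fixed at zero. The indicator function is that of the following M-convex set:
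$$\begin{array}{ll}
\{0,\ \chi_c-\chi_r\}&\text{if }c\text{ is a holder of }r,\\
\{0,\ \chi_c-\chi_r,\ \chi_c-\chi_*\}&\text{if }c\text{ is a gate of }r,\\
\{0,\ \chi_c-\chi_*\}&\text{if }c\text{ is the flag or a tag bit.}
\end{array}$$
Let $f$ be obtained by fixing the coordinate $*$ at $-(\kappa+1)$. The next claim shows in particular that $\operatorname{dom}f\neq\emptyset$, so $f$ is M-convex.

**Claim 1:** Every point of $\operatorname{dom}f\cap\alpha\mathbf Z^{C\cup M}$ has the form $(\alpha\chi_X,y)$ for a vertex $X=(A,\tau)$ of $H^*$. For every such $X$ and every $y\in\mathbf Z^M$,
$$f(\alpha\chi_X,y)=\Phi(X)+F(y+t_A).\tag{7}$$

[Proof of Claim 1] A bit receives between 0 and $\alpha-1$ from $\Psi$, and 0 or 1 from its own summand. Its value is a multiple of $\alpha$ only if both contributions are minimal or both are maximal. So the argument of $\Psi$ equals $k\chi_X$ on $C$ for some $X\subseteq C$. Its coordinate sum is $kq$, so it is a corner. Finiteness forces $X$ to be a vertex of $H^*$.

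Let $g$ be the number of gates $c$ that contribute $\chi_c-\chi_*$. If the flag is on, the coordinate $*$ equals $-(\kappa+1)-g$, so $g=0$. If the flag is off, it equals $(\alpha-1)-\kappa-g$, so $g=\alpha$, which accounts for all gates that are on. In both cases the bits contribute exactly $-t_A$ on $M$. This proves (7). [End of Proof for Claim 1]

Insert the tag steps of (5) into the run of COUNT. We obtain a sequence $x_0,\dots,x_K$ of points joined by $\alpha$-exchanges, with $K\ge(\ell+1)^N\ge\Lambda(n)$. By (6) and (7), $f$ strictly decreases along it.

**Claim 2:** No other $\alpha$-exchange improves a point of this sequence.

[Proof of Claim 2] Let $x=(\alpha\chi_X,y)$ be in the sequence, and let $x'=(\alpha\chi_{X'},y')\in\operatorname{dom}f$ arise from it by an $\alpha$-exchange. Write $X=(A,\tau)$ and $X'=(A',\tau')$. The content $y+t_A$ is $\alpha$-isolated by Lemma 2.4(i), so $X'\ne X$. The two sets differ in one or two bits.

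*Case 1: $\tau'\ne\tau$.* The exchange takes place within one pair of tag bits. Hence $A'=A$, $y'=y$, and $\tau,\tau'$ are adjacent in the cube. By Lemma 4.3 they are consecutive on the path of some arc $(s,s')$. At least one of them is interior to that path, which forces $A=A(s')$.

Thus $X$ and $X'$ are joined by a tag step of (5). If this arc enters $X$, then $f(x')>f(x)$ by (6). If it leaves $X$, it is the only arc leaving $X$, and $x'$ is the next point of the sequence.

*Case 2: $\tau'=\tau$.* Since $A'\ne A$, the word $\tau$ represents a state $s$. Each of $A,A'$ is $A(s)$ or the pattern of a successor of $s$. The point $x$ lies just before or just after a step of COUNT out of $s$.

Suppose that $s$ starts a READ. All these patterns have the same size, so $y'=y$. By Lemma 2.4(ii), only $A(s)$ and the successor pattern for $j=d(v)$ are feasible with this $y$. So $x'$ is the previous or the next point of the sequence.

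Otherwise $s$ has one successor, and $A'$ is the pattern on the other side of this step. If the step replaces one bit by another, then $y'=y$, as in the run. If it is T2 or T4 for a bundle $(z,S)$, the content of $x$ is some $y_d$. The content of $x'$ is then $y_d\pm(\alpha\chi_{z''}-\chi_S)$ for some $z''\in M$. Lemma 2.4(i) forces $z''=z$ when $z$ is a port, and Lemma 2.4(iii) does so when $z\in D$. Again $x'$ is the previous or the next point. [End of Proof for Claim 2]

The number of variables is $N+\mathrm O(|R|)+2\kappa=N+\mathrm O(N/\log N)$, which is at most $n-2$ for large $n$. Each variable ranges over an interval of length less than $16n$.

Add two variables $a,a'$ with $x(a)=-x(a')\in\{0,\dots,16n\}$ and the cost term $x(a)$, starting at $x(a)=0$. Fill up to $n$ with variables fixed at zero. This preserves M-convexity, makes $L=16n$, and creates no improving exchange along the sequence. Theorem 4.1 is proved. □

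## 5. Conclusion

Without closure under scaling, one phase of scaled descent can take at least $(\log n)^{(1-\mathrm o(1))n}$ steps, and no pivoting rule avoids this. The counting bound $(\mathrm O(n))^n$ therefore cannot be reduced to $2^{\mathrm O(n)}$, although the same functions can be minimized with polynomially many evaluations by other methods [13]–[15].

A gap between these two bounds on the number of steps remains. Theorem 3.2 shows that our counter is nearly as large as the isolated points of a strongly base orderable set allow, but it does not bound the length of descent for general M-convex functions. We leave open whether steepest descent always finishes a phase in $(\log n)^{\mathrm O(n)}$ steps, and whether Theorem 4.1 holds for $\alpha=2$.
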